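\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[textwidth=6in,textheight=9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}

\title{Chord lengths of noisy data: a sharp threshold\\ and its effect on regularized spline fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized B-spline fits are usually built on chord-length parameters. We ask what these parameters retain of the curve when the points carry independent isotropic Gaussian noise of level $\sigma$. For every polygon in $\R^D$, $D\ge2$, with side lengths $d_j$, the total variation distance between the noisy chord lengths and those of pure noise has exact order $\min\{1,\sigma^{-2}(\sum d_j^4)^{1/2}\}$. For $m$ quasi-uniform samples of a curve, the information therefore disappears at $\sigma\asymp m^{-3/4}$. For $m^{-3/4}\log^3m\le\sigma\le1$, we deduce that penalized least-squares fits built from chord lengths, with at most $\sqrt m/\sigma$ degrees of freedom, miss a suitably sampled circle by at least $(\sigma^2/m)^{2/5}$, up to a logarithmic factor. This holds even if the regularization parameter, and one of polynomially many bases and penalties, are chosen in hindsight. In the same range, averaging consecutive points before measuring the chords lets a cubic fit attain the smaller error $(\sigma^2\log m/m)^{4/9}$ on quasi-uniformly sampled $C^4$ curves.
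\end{abstract}

\section{Introduction}
To fit a B-spline curve to an ordered list of points, one first assigns a parameter value to each point. The standard choice is accumulated chord length, or a variant such as the centripetal rule \cite{Lee}. The control points then solve a linear least-squares problem, often with a difference penalty \cite{EM}. This problem can be solved by progressive iteration \cite{DL} or by its randomized form, RPIA \cite{WL}.

Cen, Zhang and Zhong \cite{CZZ} combine RPIA with Tikhonov regularization. They prove convergence in expectation, bound the mean square error under random noise, and propose a self-consistent choice of the regularization parameter. Their error bound treats the design matrix as deterministic, and the chord-length formula in their experiments is written with the exact points. In an application only the noisy points are available. So we ask: \emph{what do noisy chord lengths know about the curve, and how accurate can a regularized fit built on them be?}

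For exact data, chord lengths work well. Chordal cubic interpolation is fourth-order accurate \cite{Floater}; see also \cite{Kozera}. The statistical theory of recovering a curve as a set mostly concerns unordered points. Under fixed Gaussian noise the error is then at least of order $1/\log m$ in the model of \cite{GPVW}. Faster convergence is known for small noise \cite{YSLY} and for uniform noise in a tube \cite{AS}. We know of no corresponding analysis of chord lengths. A single chord is dominated by noise as soon as $\sigma\gg1/m$, but this does not answer the question, because a fitting rule may pool all the chords.

Our results, all for independent $N(0,\sigma^2I_D)$ noise, are the following.
\begin{enumerate}
\item For every polygon in $\R^D$, $D\ge2$, we determine up to constants the total variation distance between its noisy chord lengths and those of pure noise (Theorem \ref{thm:tv}). The threshold is $\sigma\asymp m^{-3/4}$ for $m$ quasi-uniform points on a curve. It is $\sigma\asymp m^{-1/2}$ for the chords in either direction of a quasi-uniform $m\times m$ surface grid.
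\item For $m^{-3/4}\log^3m\le\sigma\le1$, chord-length fits with at most $\sqrt m/\sigma$ degrees of freedom have worst-case geometric error at least $(\sigma^2/m)^{2/5}\log^{-5}m$, already on a circle (Theorem \ref{thm:low}). The bound holds simultaneously for all regularization parameters and for polynomially many bases and penalties. It therefore covers the self-consistent rule of \cite{CZZ} whenever there are at most $\sqrt m/\sigma$ control points.
\item For $1/m\le\sigma\le1$ and quasi-uniformly sampled $C^4$ curves, a cubic chord-length fit to local averages has geometric error $O((\sigma^2\log m/m)^{4/9})$ (Theorem \ref{thm:avg}).
\end{enumerate}

Several ingredients have precedents. Local deformations that respect hard constraints appear in proofs of Mermin--Wagner theorems \cite{Rich}. The loss of first-order information under an unknown group action governs multi-reference alignment \cite{BNR}. Averaging groups of points to reduce errors in variables goes back to Wald \cite{Wald}.

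Section 2 fixes the setting, and Sections 3, 4 and 5 prove the three results in turn. Section 6 lists what remains open.

\section{The regularized fit with chord-length parameters}
We observe
\[
q_j=\mu_j+e_j\in\R^D,\qquad j=1,\dots,m,
\]
where $D\ge2$, the points $\mu_j$ are unknown, and the $e_j$ are independent $N(0,\sigma^2I_D)$. For a polygon $y=(y_j)$, let $\ell(y)=(|y_{j+1}-y_j|)_j$ be its list of chord lengths. We write $d_j=|\mu_{j+1}-\mu_j|$.

The parameters of \cite{CZZ}, computed from the data, are the normalized partial sums of $\ell(q)$. They determine the knots and the design matrix $A$. More generally, a \emph{chord-length design} is a pair of real matrices $(A,\Gamma)$ that are Borel functions of $\ell(q)$, where $A$ has $m$ rows. The functions may depend on $m$ and $\sigma$. This allows any degree, knot rule, power of the chord lengths and quadratic penalty.

Regularized RPIA converges in expectation to the minimizer of
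\[
\|Ap-q\|^2+\lambda\|\Gamma p\|^2
\]
when that minimizer is unique \cite{CZZ}. In all cases the fitted points $Ap$ are unique and equal $H_\lambda q$, where
\begin{equation}\label{eq:hat}
H_\lambda=\sum_i\frac{f_if_i^T}{1+\lambda s_i}.
\end{equation}
Here $(f_i)$ is an orthonormal eigenbasis of the quadratic form $y\mapsto\min\{\|\Gamma p\|^2:Ap=y\}$ on the range of $A$, and the $s_i\ge0$ are its eigenvalues. In particular $0\preceq H_\lambda\preceq I$. The number of \emph{degrees of freedom} is $\tr H_\lambda$. It is at most the number of control points.

The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ of polygons are those of $\R^{Dm}$. For linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We write $\TV(X,Y)$ for the total variation distance between the laws of $X$ and $Y$. Positive constants $c,C$ depend only on $D$ and on the fixed parameters of the statement being proved.

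\section{The information in the chord lengths}
\subsection{The case of curves}
\begin{theorem}\label{thm:tv}
Let $D\ge2$, $m\ge2$, $\sigma>0$ and $\mu\in(\R^D)^m$. Put $\delta=\sigma^{-2}(\sum_jd_j^4)^{1/2}$. Then
\[
c\min\{1,\delta\}\le\TV\big(\ell(\mu+e),\ell(e)\big)\le C\min\{1,\delta\},
\]
with constants depending only on $D$.
\end{theorem}

The upper bound is the main point. We first bend the noisy polygon, without changing its chord lengths, until it looks like a slightly tilted sample of pure noise. We then show that the chord lengths hide the local orientation of the noise, which cancels the tilt to first order.

\begin{lemma}\label{lem:block}
Let $N=200$. There is $\rho_0>0$ with the following property. Let $\mu_0,\dots,\mu_N\in\R^D$ satisfy $\rho^2:=\sum_j|\mu_j-\mu_{j-1}|^2\le\rho_0^2$, and let $z_0,\dots,z_N$ be independent standard Gaussian vectors. Then there is a function $\tilde z=(\tilde z_1,\dots,\tilde z_{N-1})$ of $z=(z_1,\dots,z_{N-1})$ alone such that:
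\begin{enumerate}
\item[(i)] the polygons $(z_0,\tilde z,z_N)$ and $(\mu_j+z_j)_{j=0}^N$ have the same chord lengths with probability at least $1-C\rho^4$;
\item[(ii)] $\E\|\tilde z-z\|^2\le C\rho^2$;
\item[(iii)] the law of $\tilde z$ has a density $1+\xi$ with respect to the law of $z$, and
\[
\E\,\xi(z)^2\le C\rho^2,\qquad \E\big(\xi(z)+\xi(-z)\big)^2\le C\rho^4 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $\rho>0$, and translate so that $\mu_0=0$. Write $\mu=(\mu_1,\dots,\mu_{N-1})$, so that $\|\mu\|+|\mu_N|\le C\rho$. For $y=(y_1,\dots,y_{N-1})$ set
\[
\Delta_j=y_j-y_{j-1},\qquad S_k=\sum_{j=2}^k\big(|\Delta_j|^2I-\Delta_j\Delta_j^T\big),\qquad S=S_{N-1}.
\]
Where $S$ is invertible, define a vector field $V$ by $V_k=S_kS^{-1}\mu_N$ for $1\le k\le N-1$. Then
\begin{equation}\label{eq:field}
V_1=0,\qquad V_{N-1}=\mu_N,\qquad (V_j-V_{j-1})\cdot\Delta_j=0 .
\end{equation}
Thus its flow preserves every $|\Delta_j|$.

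Let $\omega(y)=1+\|y\|^2+\tr S^{-1}$, with $\omega=\infty$ where $S$ is singular. We claim that
\begin{equation}\label{eq:mom}
\E\,\omega(z)^{40}\le C,\qquad \E\,\omega(\mu+z)^{20}\le C .
\end{equation}
The least eigenvalue of $S$ is at least the second largest eigenvalue of $\sum\Delta_j\Delta_j^T$. By interlacing, it is then at least the least eigenvalue of the leading $2\times2$ block of $\sum_{j\text{ even}}\Delta_j\Delta_j^T$. At $y=z$ this block is a Wishart matrix with $99$ degrees of freedom, so its least eigenvalue is below $x$ with probability at most $Cx^{49}$. This gives the first bound. The second follows from the Gaussian shift formula and Cauchy--Schwarz.

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $R=\rho^{-1/5}$ and $U=\chi(\omega/R)V$. The field $U$ is smooth, even and compactly supported. Differentiating $S^{-1}$ gives, for $k=0,1,2$,
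\begin{equation}\label{eq:der}
|\nabla^k\omega|\le C\omega^{1+3k/2},\qquad |\nabla^kU|\le C\rho\,\omega^{2+3k/2}.
\end{equation}
Let $\Phi_t$ be the flow of $U$. On the support of $U$ we have $|U\cdot\nabla\log\omega|\le C\rho R^{7/2}=C\rho^{3/10}$. Hence, for small $\rho_0$, $\omega$ changes by at most a factor $2$ along the flow in unit time.

Define $\tilde z=\Phi_{-1}(\mu+z)$. By \eqref{eq:mom}, $\omega(\mu+z)\le R/2$ except with probability $CR^{-20}=C\rho^4$. On this event $U=V$ along the trajectory. By \eqref{eq:field}, the inner chords keep their lengths, and
\[
\tilde z_1=\mu_1+z_1,\qquad \tilde z_{N-1}=\mu_{N-1}+z_{N-1}-\mu_N .
\]
So the first and last chords also have the required lengths, which proves (i). Part (ii) follows from $\|\tilde z-z\|\le C\rho\,\omega(\mu+z)^2$.

For (iii), change of variables and Liouville's formula give
\[
\log(1+\xi(y))=\tfrac12\|y\|^2-\tfrac12\|\Phi_1(y)-\mu\|^2+\int_0^1\dv U(\Phi_t(y))\,dt .
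\]
By \eqref{eq:der}, this equals $f(y)+O(\rho^2\omega^7)$, where
\[
f(y)=\langle y,\mu-U(y)\rangle+\dv U(y)
\]
is odd and satisfies $|f|\le C\rho\,\omega^{7/2}$. On the support of $U$ the quantity $\rho\,\omega^{7/2}$ is bounded. Off the support, $\log(1+\xi)=\langle y,\mu\rangle-\|\mu\|^2/2$. In both cases $|\xi-f|\le C\rho^2\omega^7e^{C\rho\|y\|}$. Now \eqref{eq:mom} and Cauchy--Schwarz give $\E(\xi-f)^2\le C\rho^4$ and $\E f^2\le C\rho^2$. Since $f$ is odd, (iii) follows.
\end{proof}

For a polygon $y$, let $\mathcal I(y)$ list the radii $|y_j|$ and the products $y_j\cdot y_{j+1}$. It determines $\ell(y)$.

\begin{lemma}\label{lem:couple}
There is $c_0>0$ such that, if $\delta\le c_0$, then $e$ can be coupled with a random polygon $\tilde e$ so that:
\begin{enumerate}
\item[(a)] $\Pp\big(\ell(\tilde e)\ne\ell(\mu+e)\big)\le C\delta^2$;
\item[(b)] $\E\|\tilde e-e\|^2\le C\sum_jd_j^2$;
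\item[(c)] $\Pp(\tilde e\in E)\le\exp\big(C\sigma^{-2}\sum_jd_j^2\big)\,\Pp(e\in E)^{1/2}$ for every Borel set $E$;
\item[(d)] $\TV\big(\mathcal I(\tilde e),\mathcal I(e)\big)\le C\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scale so that $\sigma=1$. Append copies of $\mu_m$, with fresh noise, and renumber the points $0,\dots,nN$, so that the original ones precede the index $nN$. Apply Lemma \ref{lem:block} to each block $(i-1)N,\dots,iN$, keeping the noise at its two ends. This defines $\tilde e$. If $\rho_i$ and $\xi_i$ belong to block $i$, then $\sum\rho_i^4\le N\delta^2$, so all $\rho_i$ are small. Parts (a) and (b) follow by summation.

The law of $\tilde e$ has density $\Pi_n$ with respect to that of $e$, where $\Pi_i=\prod_{k\le i}(1+\xi_k)$. The $\xi_k$ are independent and centered. Hence $\E\Pi_n^2\le\exp(C\sum\rho_i^2)$, and Cauchy--Schwarz gives (c).

To prove (d), we work under the law of $e$. Let $Z_i=(e_{(i-1)N},\dots,e_{iN-1})$, and let $Q_i$ be the Gram matrix of these vectors. Let $u_i$ and $v_i$ be the unit directions of the first and last of them. Note that $\xi_i$ is a function of $Z_i$ that does not involve its first vector. Set
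\[
a_i=v_{i-1}\cdot u_i,\qquad \mathcal G_i=\sigma(Q_1,\dots,Q_i,a_2,\dots,a_i),
\]
\[
X_i=\E[\Pi_i\mid\mathcal G_i],\qquad Y_i=\E[\Pi_i\mid\mathcal G_i,v_i]-X_i,\qquad x_i=\E X_i^2,\qquad y_i=\E Y_i^2,
\]
with $X_0=1$ and $Y_0=0$. The sequence $(X_i)$ is a martingale. Since $\mathcal I(e)$, restricted to the original points, is $\mathcal G_n$-measurable, it suffices to show that $x_n-1\le C\delta^2$.

By rotation invariance, $v_i$ is uniform and independent of $\mathcal G_i$. Consequently $\mathcal G_i$, $a_{i+1}$ and $Z_{i+1}$ are mutually independent. Writing $\xi=\xi_{i+1}$ and $\rho=\rho_{i+1}$, we obtain
\begin{equation}\label{eq:step}
\E[\Pi_{i+1}\mid\mathcal G_i,a_{i+1},Z_{i+1}]=(X_i+W)(1+\xi).
\end{equation}
Here $W$ is the average of $Y_i$, as a function of $v_i$, over the set $\{v:|v|=1,\ v\cdot u_{i+1}=a_{i+1}\}$. For $i=0$ we omit $a_1$ and take $W=0$.

By the Funk--Hecke formula, this averaging multiplies spherical harmonics of degree $k$ by $P_k(a_{i+1})$, where $P_k$ is the Gegenbauer polynomial normalized by $P_k(1)=1$. Moreover $\E P_k(a_{i+1})^2$ is the reciprocal of the dimension of the space of these harmonics, which is at least $2$ for $k\ge1$. (In the plane this says $\E\cos^2k\alpha=1/2$ for a uniform angle $\alpha$.) As $Y_i$ has no component of degree $0$,
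\[
\E W^2\le y_i/2,\qquad \E[W\mid\mathcal G_{i+1}]=0 .
\]

Conditioning \eqref{eq:step} on $\mathcal G_{i+1}$ gives
\[
X_{i+1}-X_i=X_i\,\E[\xi\mid Q_{i+1}]+\E[W\xi\mid\mathcal G_{i+1}].
\]
The map $Z_{i+1}\mapsto-Z_{i+1}$ preserves $Q_{i+1}$, so only the even part of $\xi$ contributes to the first term. By Lemma \ref{lem:block}(iii), that term has second moment at most $C\rho^4x_i$. The square of the second term is at most $\E[W^2\mid\mathcal G_i,a_{i+1}]\,\E[\xi^2\mid Q_{i+1}]$, a product of independent factors. Therefore
\begin{equation}\label{eq:x}
0\le x_{i+1}-x_i\le C\rho_{i+1}^4x_i+C\rho_{i+1}^2y_i .
\end{equation}

Next, $Y_{i+1}$ is an orthogonal projection in $L^2$ of $(X_i+W)(1+\xi)-X_i$. The variable $\xi$ is independent of $(\mathcal G_i,a_{i+1},u_{i+1})$, and hence of $X_i$ and $W$. Thus
\[
\sqrt{y_{i+1}}\le(1+C\rho)\sqrt{y_i/2}+C\rho\sqrt{x_i}.
\]
For small $c_0$ this yields $y_{i+1}\le\frac23y_i+C\rho_{i+1}^2x_i$. Iterating this bound and inserting it in \eqref{eq:x}, we find
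\[
x_n-1\le Cx_n\sum_{k\le i}(2/3)^{i-k}\rho_i^2\rho_k^2\le Cx_n\sum_i\rho_i^4\le Cx_n\delta^2 .
\]
After decreasing $c_0$, this gives $x_n-1\le C\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
The upper bound is trivial if $\delta>c_0$. Otherwise it follows from Lemma \ref{lem:couple}(a) and (d).

For the lower bound, keep only the even or only the odd chords, whichever carry at least half of $\sum d_j^4$. These chords are independent. Let $\tau_j=\pm1$ record whether chord $j$ exceeds its median under pure noise. A noncentral $\chi^2_D$ variable is a Poisson mixture of $\chi^2_{D+2k}$ variables. Hence, under $\mu$,
\[
b_j:=\E\tau_j\ge c\min\{1,d_j^2/\sigma^2\},\qquad\text{and so}\qquad \|b\|\ge c\min\{1,\delta\}.
\]
It remains to show that such signs are at distance at least $c\min\{1,\|b\|\}$ from fair signs. This is a case of \cite{Kont}, and we include a short proof.

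Replacing each sign by a fair one with a suitable probability, we may assume $0<\|b\|\le1/2$. Put $w=b/\|b\|$. Then
\[
\E\exp\Big(\mathrm i\sum_jw_j\tau_j\Big)=\prod_j(\cos w_j+\mathrm ib_j\sin w_j).
\]
This number has modulus at least $\prod\cos w_j\ge e^{-1}$. Its argument $\sum\arctan(b_j\tan w_j)$ lies between $\|b\|/2$ and $2\|b\|$. So $\E\sin\sum w_j\tau_j\ge c\|b\|$, whereas this expectation is $0$ for fair signs.
\end{proof}

\begin{corollary}\label{cor:curve}
Suppose $1/(Mm)\le d_j\le M/m$ for a fixed $M$, and let $m\to\infty$. Then $\TV(\ell(q),\ell(e))\to0$ if and only if $\sigma m^{3/4}\to\infty$. If $\sigma m^{3/4}\to0$, then $\TV(\ell(q),\ell(e))\to1$.
\end{corollary}

\begin{proof}
Here $\delta\asymp\sigma^{-2}m^{-3/2}$, which gives the first claim. If $\sigma m^{3/4}\to0$, then $\|b\|\ge c\sqrt m\min\{1,(m\sigma)^{-2}\}\to\infty$. The statistic $\sum b_j\tau_j/\|b\|$ has means $0$ and $\|b\|$ under the two laws, and variance at most $1$. Chebyshev's inequality finishes the proof.
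\end{proof}

Above the threshold, the parameters, knots and design matrix thus have asymptotically the same law for all such curves.

\subsection{The case of surfaces}
For an $m\times m$ grid of points, each of the two parameter sequences in \cite{CZZ} is a function of the chord lengths in one grid direction.

\begin{corollary}
Fix a grid direction, and suppose that the exact chords in that direction have lengths in $[1/(Mm),M/m]$. The total variation distance between the noisy chord lengths in that direction and those of pure noise is of exact order $\min\{1,(m\sigma^2)^{-1}\}$.
\end{corollary}

\begin{proof}
Translate each exact row so that it starts where the previous row ends. This does not change the law of the chord lengths within the rows. The concatenated polygon has $\delta\asymp(m\sigma^2)^{-1}$. The upper bound of Theorem \ref{thm:tv} survives discarding the links between rows. The proof of the lower bound gives these links weight $w_j=0$.
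\end{proof}

\section{A lower bound for every regularization parameter}
The parameters need not be correct for a fitted curve to be close to the true curve as a set. We now show that the geometric error suffers as well. In this section $D=2$, we identify $\R^2$ with $\mathbb C$, and $\Lambda=\log m$. Inner products remain real. We assume
\begin{equation}\label{eq:range}
m^{-3/4}\Lambda^3\le\sigma\le1 .
\end{equation}

\begin{theorem}\label{thm:low}
Assume \eqref{eq:range}, fix $p\ge1$, and let at most $m^p$ chord-length designs be given. There are angles $t_j$ with $5/m\le t_{j+1}-t_j\le8/m$ such that, for the points $\mu_j=e^{\mathrm it_j}$ on the unit circle, the following holds with probability $1-o(1)$. For all the given designs and all $\lambda\ge0$ with $\tr H_\lambda\le\sqrt m/\sigma$,
\begin{equation}\label{eq:low}
\frac1m\sum_{j=1}^m\Big|\,|(H_\lambda q)_j|-1\Big|\ \ge\ \Big(\frac{\sigma^2}m\Big)^{2/5}(\log m)^{-5}.
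\end{equation}
The term $o(1)$ depends only on $m$ and $p$.
\end{theorem}

The left side is the mean distance of the fitted points from the circle. The proof uses the following bound, which allows the matrices to depend on the noise through the chord lengths.

\begin{lemma}\label{lem:conc}
Assume \eqref{eq:range} and $d_j\le8/m$, and fix $p'$. Consider at most $m^{p'}$ linear maps $B$ from $\R^{2m}$ to Euclidean spaces, with $\|B\|\le1$, that are Borel functions of $\ell(q)$. With probability $1-o(1)$, uniformly in $\mu$ and in the maps, all of them satisfy
\[
\|Be\|\le C\Lambda^2\sigma\|B\|_F+\theta,\qquad \theta:=C\Lambda^2(\sigma+m^{-1/2}).
\]
\end{lemma}

\begin{proof}
First consider pure noise, with the maps evaluated at $\ell(e)$. Given $\mathcal I(e)$, the argument of $e_1$ is uniform, and $\arg e_j-\arg e_{j-1}=\pm\alpha_j$ with independent fair signs. The angles $\alpha_j$ are determined by $\mathcal I(e)$. Unconditionally, they are independent and uniform on $[0,\pi]$.

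For $k\le j$ put $\pi_{kj}=\prod_{k<l\le j}|\cos\alpha_l|$. Call $\mathcal I(e)$ \emph{good} if $\max|e_j|\le3\sigma\sqrt\Lambda$ and $\pi_{kj}\le1/m$ whenever $j-k\ge10\Lambda$. Since $\E\pi_{kj}^2=2^{k-j}$, this has probability $1-o(1)$.

Condition on a good value, and reveal $\arg e_1$ and then the signs in order. For $g\in\R^{2m}$, the $k$th martingale difference of $\langle g,e\rangle$ is at most $2\sum_{j\ge k}|g_j||e_j|\pi_{kj}$ in absolute value. The matrix $(\pi_{kj})$ has row and column sums $O(\Lambda)$. Schur's test and Hoeffding's lemma therefore give
\[
\E\big[\exp\langle g,e\rangle\mid\mathcal I(e)\big]\le\exp(C\sigma^2\Lambda^3\|g\|^2).
\]
By \cite[Theorem 2.1]{HKZ}, a random vector $x$ with $\E e^{\langle g,x\rangle}\le e^{s^2\|g\|^2/2}$ for all $g$ satisfies $\|Bx\|\le s(\|B\|_F+\|B\|\sqrt{2t})$ with probability at least $1-e^{-t}$. Hence the event that $\mathcal I(e)$ is good and
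\[
\|Be\|>C\sigma\Lambda^{3/2}(\|B\|_F+\sqrt t)\quad\text{for some }B
\]
has probability at most $m^{p'}e^{-t}$.

Now apply Lemma \ref{lem:couple}, noting that $\delta\le C\Lambda^{-6}$ and $\sum d_j^2\le C/m$. Take $t=C_1(\Lambda+1/(m\sigma^2))$ with $C_1$ large. By (c), the corresponding event for $\tilde e$ has probability $o(1)$. By (d), (a) and (b), with probability $1-o(1)$ the value $\mathcal I(\tilde e)$ is good, $\ell(\tilde e)=\ell(q)$, and $\|\tilde e-e\|\le\Lambda m^{-1/2}$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We show that a fit close to the circle must reproduce small variations of the sampling speed. Since the same matrix acts on both coordinates, it must then also reproduce the normal noise on the same scale.

Put $\epsilon=(\sigma^2/m)^{2/5}$, $K=\lceil\epsilon^{-1/2}\rceil$ and $\kappa=\Lambda^{-5}$. For large $m$, \eqref{eq:range} gives
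\begin{equation}\label{eq:scales}
\epsilon\ge m^{-1},\qquad m^{1/5}\le K\le\sqrt m,\qquad m\epsilon\asymp\sigma\sqrt{mK},\qquad\theta=o(\sigma\sqrt K).
\end{equation}

\emph{Step 1: reduction to a finite list.} By \eqref{eq:hat}, $\|H_\lambda-H_{\lambda'}\|\le|\tr H_\lambda-\tr H_{\lambda'}|$. For each design, keep $H_\infty$ and those $H_\lambda$ whose trace is a multiple of $m^{-2}$. This leaves at most $m^{p+4}$ matrices, all functions of $\ell(q)$. Every $H_\lambda$ is within $m^{-2}$ of a listed matrix with no larger trace. Passing to that matrix changes the left side of \eqref{eq:low} by at most $m^{-5/2}\|q\|$, which is $O(m^{-2})$ with probability $1-o(1)$. So it suffices to exclude a listed $H$ with $\tr H\le\sqrt m/\sigma$ and
\begin{equation}\label{eq:contra}
\sum_j\big||(Hq)_j|-1\big|\le2\kappa m\epsilon .
\end{equation}
Write $G=I-H$, $\beta=\langle\mu,G\mu\rangle$ and $\zeta=Hq-\mu$.

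\emph{Step 2: a random sampling of the circle.} Split the indices into $K$ intervals $J_k$ of length $\asymp m/K$. For $j\in J_k$ put
\[
\phi_j=\frac{\min\{j-\min J_k,\ \max J_k-j\}}m,\qquad t_j=\frac{2\pi j}m+\tau_k\phi_j,
\]
where the $\tau_k$ are fair signs, independent of each other and of $e$. The spacings lie in $[5/m,8/m]$. It is enough to prove the claim for this random choice and then fix a suitable value of $\tau$.

Let $\mu_j^0=e^{2\pi\mathrm ij/m}$. Then $|\mu_j-\mu_j^0|\le C/K$ and
\[
\mu=\bar\mu+\sum_k\tau_kb_k,\qquad \bar\mu_j=\mu_j^0\cos\phi_j,\qquad (b_k)_j=\mathrm i\mu_j^0\sin\phi_j\,\mathbf 1_{J_k}(j).
\]
The $b_k$ are orthogonal, and $\|b_k\|^2\asymp m\epsilon/K$. The vectors $g_k=-\mathrm ib_k/\|b_k\|$ are orthonormal. The entry $(g_k)_j$ is a real multiple of $\mu_j^0$ of modulus at most $C\sqrt{K/m}$.

\emph{Step 3: events of probability $1-o(1)$.} The variables $\eta_k=\langle g_k,e\rangle$ are independent $N(0,\sigma^2)$. So we may assume
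\begin{equation}\label{eq:gauss}
\sum_k|\eta_k|\ge\sigma K/2,\qquad|\langle\mu,e\rangle|\le\sigma\sqrt m\,\Lambda .
\end{equation}
Let $c_k=\langle g_k,G\mu\rangle$, and let $s_k\in\{\pm1\}$ be its sign. Conditionally on $\tau$, apply Lemma \ref{lem:conc} to four maps for each listed $H$. Using $\|G\mu\|^2\le\beta$, we may assume that for all of them
\begin{gather}
\langle e,He\rangle\le C\Lambda^4\sigma^2\tr H+C\theta^2,\qquad|\langle G\mu,e\rangle|\le C\theta\sqrt\beta,\label{eq:e1}\\
\sum_k\langle Gg_k,e\rangle^2\le C\Lambda^4\sigma^2\sum_k\|Gg_k\|^2+C\theta^2,\qquad\Big|\sum_ks_k\eta_k\Big|\le C\theta\sqrt K.\label{eq:e2}
\end{gather}

For a fixed $G$, the function $\tau\mapsto\sqrt\beta=\|G^{1/2}\mu\|$ is convex, with Lipschitz constant at most $C\sqrt{m\epsilon/K}$. Its second moment is at least $\sum_k\langle b_k,Gb_k\rangle$. By Talagrand's inequality \cite[Chapter 4]{Ledoux}, a convex $1$-Lipschitz function of fair signs deviates from its median by more than $x$ with probability at most $4e^{-x^2/16}$. Thus
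\begin{equation}\label{eq:tal}
\sum_k\langle b_k,Gb_k\rangle\le2\beta+C\Lambda\,m\epsilon/K
\end{equation}
except with probability $m^{-p-5}$. By Theorem \ref{thm:tv}, the law of $(\tau,\ell(q))$ is within $C\Lambda^{-6}$ of a law under which these two variables are independent. A union bound lets us assume \eqref{eq:tal} for every listed $H$.

From now on, suppose that these events occur and that some listed $H$ with $\tr H\le\sqrt m/\sigma$ satisfies \eqref{eq:contra}.

\emph{Step 4: $H$ nearly preserves the $g_k$.} By \eqref{eq:contra}, Cauchy--Schwarz and $H^2\preceq H$,
\[
m-4\kappa m\epsilon\le\|Hq\|^2\le\langle q,Hq\rangle
=m-\beta+2\langle\mu,e\rangle-2\langle G\mu,e\rangle+\langle e,He\rangle .
\]
By \eqref{eq:scales}, \eqref{eq:gauss} and \eqref{eq:e1}, each of $|\langle\mu,e\rangle|$, $\langle e,He\rangle$ and $\theta^2$ is $o(\kappa m\epsilon)$. Hence $\beta\le C\kappa m\epsilon+C\theta\sqrt\beta$. Since $\zeta=He-G\mu$, it follows that
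\begin{equation}\label{eq:beta}
\beta\le C\kappa m\epsilon,\qquad\|\zeta\|^2\le C\kappa m\epsilon .
\end{equation}
The matrix $G$ is real, so it commutes with multiplication by $\mathrm i$. Therefore \eqref{eq:tal} gives
\[
\sum_k\|Gg_k\|^2\le\sum_k\frac{\langle b_k,Gb_k\rangle}{\|b_k\|^2}\le C\kappa K .
\]
Since $\Lambda^4\kappa\to0$, \eqref{eq:e2} and Cauchy--Schwarz now yield
\begin{equation}\label{eq:pass}
\sum_k|\langle Gg_k,e\rangle|=o(\sigma K).
\end{equation}

\emph{Step 5: the normal noise cannot be cancelled.} As $|\mu_j|=1$, we have
\[
0\le|\mu_j+\zeta_j|-1-\mu_j\cdot\zeta_j\le\tfrac12|\zeta_j|^2 .
\]
Together with \eqref{eq:contra} and \eqref{eq:beta}, this gives
\[
\sum_j|\mu_j^0\cdot\zeta_j|\le2\kappa m\epsilon+\tfrac12\|\zeta\|^2+CK^{-1}\sqrt m\,\|\zeta\|\le C\sqrt\kappa\,m\epsilon .
\]
Thus $\sum_k|\langle g_k,\zeta\rangle|\le C\sqrt{K/m}\,\sqrt\kappa\,m\epsilon=o(\sigma K)$. On the other hand,
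\[
\langle g_k,\zeta\rangle=\eta_k-\langle Gg_k,e\rangle-c_k .
\]
By \eqref{eq:pass}, we conclude that $\sum_k|\eta_k-c_k|=o(\sigma K)$. Then
\[
\sum_ks_k\eta_k\ge\sum_k|\eta_k|-2\sum_k|\eta_k-c_k|\ge\big(\tfrac12-o(1)\big)\sigma K .
\]
This contradicts \eqref{eq:e2}, because $\theta\sqrt K=o(\sigma K)$.
\end{proof}

\begin{remark}
The exponent $2/5$ is exact for this class. Let $H$ replace each point by the mean of its interval $J_k$. Then $\tr H=K$, and on every sampling allowed in the theorem the expected mean distance is $O(K^{-2}+\sigma\sqrt{K/m})=O(\epsilon)$. So in this worst case, higher spline degrees and higher-order penalties gain at most a logarithmic factor over plain averaging.
\end{remark}

\section{Chord lengths of averaged points}
Averaging lengthens the chords and reduces the noise. This moves the data to the informative side of the threshold. Algorithm \ref{alg} uses this observation, and its last step is an ordinary least-squares fit to which RPIA applies.

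\begin{algorithm}
\caption{Chord-length fitting of averaged points}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Points $q_1,\dots,q_m$ and the noise level $\sigma$.
\STATE Set $h=(\sigma^2\log m/m)^{1/9}$, $b=\lceil mh^2\rceil$ and $k=\lfloor m/b\rfloor$.
\STATE Let $\bar q_i$ be the mean of $q_{(i-1)b+1},\dots,q_{ib}$, for $i=1,\dots,k$.
\STATE Set $x_1=0$ and $x_i=x_{i-1}+|\bar q_i-\bar q_{i-1}|$.
\STATE \textbf{Output:} The cubic spline $\mathcal C$ on $[0,x_k]$, with $\lceil1/h\rceil$ equal knot spans, that minimizes $\sum_i|\mathcal C(x_i)-\bar q_i|^2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:avg}
Let $\gamma:\R\to\R^D$ be a unit-speed $C^4$ curve whose derivatives of orders $2$, $3$ and $4$ are bounded by $M$. Let $\mu_j=\gamma(t_j)$ with $1/(Mm)\le t_{j+1}-t_j\le M/m$, and let $1/m\le\sigma\le1$. For $m\ge m_0(M,D)$, with probability at least $1-1/m$, there is a continuous increasing function $\psi$ on $[0,x_k]$ such that
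\[
\max_x|\mathcal C(x)-\gamma(\psi(x))|\le C\Big(\frac{\sigma^2\log m}m\Big)^{4/9}
\]
and $|\psi(0)-t_1|+|\psi(x_k)-t_m|\le Ch^2$.
\end{theorem}

\begin{proof}
We have $h\ge m^{-1/3}$, so $b\asymp mh^2$ and $k\asymp h^{-2}$. With probability at least $1-1/m$, for every $l$, every sum of $l$ consecutive $e_j$ has norm at most $C\sigma\sqrt{l\log m}$. We work on this event.

Let $s_i$ and $\bar e_i$ be the means of $t_j$ and $e_j$ over group $i$, and shift the parameter so that $s_1=0$. Then $s_i-s_{i-1}\asymp h^2$ and
\[
\bar q_i=\gamma(s_i)+r_i,\qquad r_i=\bar e_i+O(h^4)=O(h^{7/2}).
\]
The chord from $\gamma(s_{i-1})$ to $\gamma(s_i)$ has length $s_i-s_{i-1}+O(h^6)$. Its direction is within $O(h^2)$ of both $\gamma'(s_{i-1})$ and $\gamma'(s_i)$. Expanding the norm, with quadratic remainder $O(h^7/h^2)$, gives
\[
x_i-x_{i-1}=s_i-s_{i-1}+\gamma'(s_i)\cdot r_i-\gamma'(s_{i-1})\cdot r_{i-1}+O(h^5).
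\]
The noise terms telescope. Hence $x_i-x_{i-1}\asymp h^2$ and
\begin{equation}\label{eq:par}
\varepsilon_i:=s_i-x_i=O(h^3).
\end{equation}

Let $B(x)$ be the vector of B-splines, and put $F=h\sum_iB(x_i)B(x_i)^T$. Each knot span contains $\asymp1/h$ quasi-uniform sites. Norm equivalence for cubics and stability of the B-spline basis \cite{deBoor} show that the spectrum of $F$ lies in $[c,C]$. A positive definite matrix with bounded bandwidth and spectrum in $[c,C]$ has an inverse whose entries decay exponentially away from the diagonal, with uniform constants \cite{DMS}. Therefore
\[
\mathcal C(x)=\sum_iw_i(x)\bar q_i,\qquad w_i(x)=hB(x)^TF^{-1}B(x_i),\qquad|w_i(x)|\le Che^{-c|x-x_i|/h}.
\]
These weights reproduce cubics, and $\sum_i|w_i(x)||x_i-x|^l\le Ch^l$ for $0\le l\le4$.

The weights depend on the noise, so we bound the noise term pathwise. Each B-spline $B_\nu$ takes values in $[0,1]$. Its positive superlevel sets are intervals, each containing $O(1/h)$ sites. Integrating over the levels gives
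\[
\Big|h\sum_iB_\nu(x_i)\bar e_i\Big|\le C\,\frac hb\,\sigma\sqrt{(b/h)\log m}\le Ch^4 .
\]
Since $F^{-1}$ has bounded absolute row sums, $\sum_iw_i(x)r_i=O(h^4)$.

Finally, put $\bar\varepsilon(x)=\sum_iw_i(x)\varepsilon_i$. By \eqref{eq:par}, $\bar\varepsilon=O(h^3)$ and
\[
\gamma(s_i)=\gamma(x_i)+\gamma'(x)\varepsilon_i+O(h^3|x_i-x|+h^6).
\]
Summing against the weights and using reproduction of cubics, we obtain
\[
\mathcal C(x)=\gamma(x)+\gamma'(x)\bar\varepsilon(x)+O(h^4)=\gamma(x+\bar\varepsilon(x))+O(h^4).
\]
Take $\psi(x)=x+\bar\varepsilon(x)$. As $\bar\varepsilon$ is a spline with knot spacing $\asymp h$, Markov's polynomial inequality gives $\bar\varepsilon'=O(h^2)$. So $\psi$ is increasing. The endpoint bounds follow from \eqref{eq:par}, since $|s_1-t_1|+|s_k-t_m|=O(h^2)$.
\end{proof}

\begin{remark}
The circles of Theorem \ref{thm:low} satisfy these assumptions with $M=8$. On them, Algorithm \ref{alg} is better by a power of $m$ than all the fits covered by that theorem. For fixed $\sigma$, its rate $(\log m/m)^{4/9}$ equals the optimal uniform rate for $C^4$ regression functions with known sites \cite{Stone}.
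\end{remark}

\section{Concluding remarks}
Under Gaussian noise with $\sigma\gg m^{-3/4}$, the chord lengths of a quasi-uniformly sampled curve are asymptotically indistinguishable from those of pure noise. Under the assumptions of Theorem \ref{thm:low}, no choice of the regularization parameter compensates for this loss, whereas averaging before parametrizing does.

Theorem \ref{thm:low} is a worst-case statement over samplings of a plane curve. It does not cover surfaces, unconverged RPIA iterates, or methods that update the parameters from the positions of the points \cite{Hoschek,WPL}. We do not claim that its logarithmic factors or its noise range are optimal. The constants in all three theorems are unoptimized, and no numerical experiments are reported. It remains open whether Theorem \ref{thm:tv} extends to other rotation-invariant noise laws, and whether it holds for the chords in both directions of a surface grid taken together.

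\end{document}
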